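# Post-Complete Calculi for Paraconsistent Constructive Modal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that finitely many axioms can be added to the paraconsistent constructive modal logic $\mathsf{CN4K}$ so that the result is conservative over Nelson's logic $\mathsf{N4}$, has the disjunction and constructive falsity properties, and is Post complete: every further axiom trivialises it. This follows from a characterisation of decidability. Consider a non-trivial propositional logic that contains intuitionistic logic and has finitely many connectives, each monotone or antitone in every argument. We prove that it is decidable if and only if it has a finitely axiomatised, Post-complete, conservative expansion by two monotone modalities. The expansion can be chosen to preserve the disjunction property. For non-trivial extensions of $\mathsf{N4}$ by axioms without strong negation, the same holds with an extension of $\mathsf{CN4K}$ as the expansion.

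**Keywords:** constructive modal logic · Nelson logic · disjunction property · Post completeness · decidability

## 1 Introduction

The question of how strong a constructive logic can be goes back to Łukasiewicz [15]. He conjectured that no proper consistent extension of intuitionistic logic $\mathsf{Int}$ has the disjunction property, which Kreisel and Putnam [13] refuted. In fact, there is no greatest intermediate logic with this property [12], and there are continuum many maximal ones [6]. The best known of these, Medvedev's logic, is not finitely axiomatisable [16] and has recently been proved undecidable [1, 20]. Chagrov and Zakharyaschev [7, Ch. 15] ask whether any of them is finitely axiomatisable. None is complete in the sense of Post, since all lie strictly below classical logic.

The same question arises for the modal logics of Gao, Kozhemiachenko, and Olivetti [8]. Starting from Nelson's logic $\mathsf{N4}$ [2], they build a system $\mathsf{CN4K}$ and four stronger ones, subject to three requirements:

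1. a refutable conjunction has a refutable conjunct (constructive falsity);
2. a contradiction does not imply every formula;
3. different contradictions need not be equivalent.

We ask whether such strengthening can be carried to completion by a finite calculus. Without modalities, even a weaker aim is impossible: every extension of $\mathsf{N4}$ that is maximal with the first property violates the other two (Proposition 1). With the modalities of $\mathsf{CN4K}$, we obtain a finite calculus that meets all three requirements, is conservative over $\mathsf{N4}$, and has no non-trivial proper extension at all (Corollary 1).

The reason is a general theorem about non-trivial logics that contain $\mathsf{Int}$ and have finitely many connectives, each monotone or antitone in every argument. These include the intermediate logics and the usual constructive, intuitionistic, and classical modal logics. *Such a logic is decidable if and only if it has a finitely axiomatised, Post-complete, conservative expansion by two monotone modalities*, and the disjunction property can be preserved (Theorem 1). The given logic need not be finitely axiomatisable or Kripke complete. Theorem 2 transfers this to extensions of $\mathsf{N4}$ by ${\sim}$-free axioms. The transfer uses the feature that distinguishes $\mathsf{CN4K}$: the truth and falsity conditions of its modalities are independent.

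The closest precedents are algebraic. Kuznetsov [14] characterised solvable word problems by embeddings into finitely presented simple algebras with additional operations. For groups, see Boone and Higman [5] and the recent preprint [19]. Finite axiomatisation with auxiliary symbols goes back to Kleene [11]. Bergstra and Tucker [4] specify computable algebras by finitely many equations, and we borrow their use of Diophantine definitions. Bergstra and Heering [3] also capture equations with variables, using hidden sorts.

Our setting makes two further demands. The axioms must settle every formula, including those with variables and auxiliary connectives, and there is only one sort. Also, the disjunction property forbids a two-valued equality test. We therefore give each new connective generic values between derivable bounds.

The new modalities serve to encode computations, and we claim no doxastic reading for them. We do not settle the question of Chagrov and Zakharyaschev in the language of $\mathsf{Int}$, nor do we treat the four stronger systems of [8].

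## 2 Logics and their maximal extensions

We first recall the calculi of [8]. The calculus $\mathcal H\mathsf{N4}$ has connectives $\wedge,\vee,\to,{\sim}$. It consists of the positive intuitionistic axioms, modus ponens, ${\sim}{\sim}\phi\leftrightarrow\phi$, the De Morgan laws, and ${\sim}(\phi\to\chi)\leftrightarrow(\phi\wedge{\sim}\chi)$. The calculus $\mathcal H\mathsf{CN4K}$ adds the axioms

$$\Box(\phi\to\phi),\qquad(\Box\phi\wedge\Box\chi)\to\Box(\phi\wedge\chi),$$
$${\sim}\lozenge{\sim}(\phi\to\phi),\qquad({\sim}\lozenge\phi\wedge{\sim}\lozenge\chi)\to{\sim}\lozenge(\phi\vee\chi)$$

and, for $\heartsuit\in\{\Box,\lozenge\}$, the rules

$$\frac{\phi\to\chi}{\heartsuit\phi\to\heartsuit\chi}\qquad\qquad\frac{{\sim}\phi\to{\sim}\chi}{{\sim}\heartsuit\phi\to{\sim}\heartsuit\chi}.$$

An *extension* of either calculus is a set of formulas of its language that contains its axioms and is closed under its rules and substitution. We also need logics without strong negation.

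**Definition 1.** A *polarised signature* is a finite set of connectives, including $\wedge,\vee,\to,\bot$, in which each argument place is declared positive or negative (in the usual way for $\wedge,\vee,\to$). A *polarised logic* is a set of formulas containing $\mathsf{Int}$ and closed under substitution, modus ponens, and the *monotonicity rules*. These lead from $\phi\to\chi$ to $F(\ldots\phi\ldots)\to F(\ldots\chi\ldots)$ for a positive place of $F$, and to the converse implication for a negative place.

Thus provably equivalent formulas are interchangeable in a polarised logic. We put $\neg\phi=\phi\to\bot$ and $\top=\neg\bot$.

**Definition 2.** A logic of either kind is *non-trivial* if it omits some formula. It is *Post complete* if it is non-trivial and has no non-trivial proper extension in its language. It is *finitely axiomatised* if it is the least logic of its kind containing some finite set. It has the *disjunction property* (DP) if it contains $\phi$ or $\chi$ whenever it contains $\phi\vee\chi$. A *conservative expansion* of $\mathsf L$ is a logic in a larger language whose theorems in the language of $\mathsf L$ are exactly those of $\mathsf L$.

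Over $\mathsf{N4}$, constructive falsity is equivalent to DP by the De Morgan laws.

**Proposition 1.** *If $\mathsf L$ is maximal among the non-trivial extensions of $\mathsf{N4}$ with DP, then $(p\wedge{\sim}p)\to q\in\mathsf L$.*

*Proof.* Fix a variable $z$, put $\mathbf 0={\sim}(z\to z)$, and let $X$ consist of all $\psi$ with $(\psi\wedge{\sim}\psi)\leftrightarrow\mathbf 0\in\mathsf{N4}$. Then $\mathbf 0\in X$, and $X$ is closed under the connectives. Let $\mathsf L'$ consist of the formulas all of whose instances by members of $X$ lie in $\mathsf L$. This is an extension of $\mathsf L$ containing $(p\wedge{\sim}p)\to q$. It is non-trivial because $\mathbf 0\notin\mathsf L$.

It remains to check DP. Suppose $\sigma\phi,\tau\chi\notin\mathsf L$ for substitutions $\sigma,\tau$ into $X$. Take a new variable $r$, and put $r'=(r\vee\mathbf 0)\to\mathbf 0\in X$ and $\rho p=(r'\wedge\sigma p)\vee({\sim}r'\wedge\tau p)$. Replacing $r$ by $\mathbf 0$ makes $\rho p$ and ${\sim}\rho p$ equivalent to $\sigma p$ and ${\sim}\sigma p$, respectively. Replacing it by ${\sim}\mathbf 0$ does the same for $\tau$. Hence $\rho\phi,\rho\chi\notin\mathsf L$, so $\phi\vee\chi\notin\mathsf L'$. ∎

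The easy half of our characterisation is the familiar argument for complete theories.

**Proposition 2.** *Every finitely axiomatised Post-complete logic $\mathsf M$ is decidable.*

*Proof.* We have $\phi\notin\mathsf M$ iff a variable becomes derivable when $\phi$ is added as an axiom. So both $\mathsf M$ and its complement are recursively enumerable (r.e.). ∎

## 3 A Hilbert calculus

Throughout Sections 3–5, $\Lambda$ is a non-trivial decidable polarised logic with signature $\Sigma$. We first expand it by several connectives, which will later be reduced to two.

A *pair place* is a positive place followed by a negative one. A single formula $\phi$ in a pair place stands for $(\phi,\phi)$. We add:

- a constant $o$ and positive unary connectives $g,h,E$;
- a connective $S$ with one pair place, and $+,\times,N,U$ with two pair places each;
- a connective $H$ with $k+2$ pair places followed by a negative place, so $d=2k+5$ places in all. The number $k$ is fixed below.

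The *numerals* are $\underline n=S^no$. On numerals, $N$ will express $\le$, $E$ will enumerate the elements of a model, and $U$ will evaluate coded formulas. The connective $H$ will let a single axiom yield all numerical instances of a formula.

The connectives $g,h$ provide pairing. For $i\in\{0,1\}$ put

$$e_0=\neg o,\qquad e_1=\neg\neg o,\qquad\kappa_iz=e_i\to\neg\neg z,\qquad h_iz=h(e_i\to z),\qquad\pi_j=h_0h_1^j,$$
$$\langle x,y\rangle=\kappa_0gx\wedge\kappa_1gy,\qquad[x_0,\dots,x_m]=\langle x_0,\langle\dots\langle x_m,\top\rangle\dots\rangle\rangle.$$

Since $e_0\wedge e_1$ is refutable, the axioms $h\kappa_igx\leftrightarrow x$ give

$$\pi_j[x_0,\dots,x_m]\leftrightarrow x_j\qquad(j\le m).\tag{1}$$

The following formulas use variables $\bar x=x_1,\dots,x_k$ and $\bar y=y_1,y_2$. Put $Px=N(o,x)$ and

$$G=Px_1\wedge\dots\wedge Px_k\wedge(y_1\to y_1)\wedge(y_2\to y_2).$$

**Definition 3.** The *basic formulas* are $Px_1$, $PSx_1$, the recursion clauses

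$$x_1+o\leftrightarrow x_1,\qquad x_1+Sx_2\leftrightarrow S(x_1+x_2),$$
$$x_1\times o\leftrightarrow o,\qquad x_1\times Sx_2\leftrightarrow(x_1\times x_2)+x_1,$$
$$\neg N(Sx_1,o),\qquad N(Sx_1,Sx_2)\leftrightarrow N(x_1,x_2),$$

and the *boundary formulas*. To obtain a boundary formula, take one of $Sx_1$, $x_1+x_2$, $x_1\times x_2$, $N(x_1,x_2)$, $U(x_1,(y_1,y_2))$. Either replace one $x_j$ by the pair $(\top,\bot)$, or replace it by $(\bot,\top)$ and negate the result.

The *conditional formulas* $\sigma_1,\sigma_2,\dots$ are the following finitely many formulas.

- (a) $U(x_1,(y_1,y_2))\leftrightarrow y_1$.
- (b) $U(x_{m+1},(y_1,y_2))\leftrightarrow F(U(x_1,y^1),\dots,U(x_m,y^m))$ for each $m$-place $F\in\Sigma\cup\{o,h\}$. Here $y^j$ is $(y_1,y_2)$ if place $j$ is positive, and $(y_2,y_1)$ otherwise.
- (c) $U(x_1,y_1)$.
- (d) $F(Ex_1,\dots,Ex_m)\leftrightarrow Ex_{m+1}$ for each $m$-place connective $F\ne H$, old or new. A pair place counts as two.
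- (e) $(H(u_1,\dots,u_{d-1},c)\leftrightarrow u_0)\wedge\lambda$, where

$$u_j=\pi_jEx_2,\qquad c=u_d\wedge G,\qquad\lambda=Ex_3\wedge\neg E\big(x_3\wedge c\wedge N(x_1,(u_2,u_1))\big).$$

Formula (e) makes $H$ describe its own values. The conjunct $\lambda$ keeps this self-reference well founded (Lemma 3).

Choose $r\ge3$ so that (a)–(d) use no $x_j$ with $j>r$. For $\bar n\in\mathbb N^r$, obtain $\sigma_j(\bar n)$ by replacing $G$ with $\top$ in (e) and substituting the numerals of $\bar n$ for $x_1,\dots,x_r$.

Let $W_\iota$ be the $\iota$-th r.e. subset of $\mathbb N^{r+1}$. Every r.e. relation is Diophantine [17]. Hence there are polynomials $D_1,D_2$ with natural coefficients such that, for all $\iota,j,\bar n$,

$$(j,\bar n)\in W_\iota\iff\exists\bar m\;\,D_1(\iota,j,\bar n,\bar m)=D_2(\iota,j,\bar n,\bar m).$$

Let $k$ be $r$ plus the length of $\bar m$. Write the polynomials with $o,S,+,\times$, and let $\delta_j$ be $N(D_1,D_2)\wedge N(D_2,D_1)$ with arguments $\underline\iota,\underline j,\bar x$. Let $s$ be the conjunction of the basic formulas and all $\delta_j\to\sigma_j$.

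The *splitting* $\phi^*$ of a formula $\phi$ replaces the positive occurrences of each variable $x$ by $x^+$ and the negative ones by $x^-$. We regard $\phi^*$ as a function of the pairs $(x^+,x^-)$. Let $\bar z$ list these pairs for $\bar x,\bar y$.

**Definition 4.** $\mathsf M_\iota$ is the polarised logic axiomatised by

- (A1) $h\kappa_igx\leftrightarrow x$ for $i=0,1$;
- (A2) $Po$;
- (A3) $H(\bar z,G^*(\bar z))$;
- (A4) $H(\bar z,\top)\to s^*(\bar z)$.

**Lemma 1.** *$\mathsf M_\iota$ proves the basic formulas with numerals substituted for $\bar x$. It proves $\underline n+\underline m\leftrightarrow\underline{n+m}$ and $\underline n\times\underline m\leftrightarrow\underline{nm}$. It proves $N(\underline n,\underline m)$ if $n\le m$, and $\neg N(\underline n,\underline m)$ otherwise. It proves $\sigma_j(\bar n)$ for all $(j,\bar n)\in W_\iota$.*

*Proof.* By (A3) and (A4), whenever an instance of $G$ is provable, so is the corresponding instance of $s$. Thus $P\underline n$ yields $s(\underline n,\dots,\underline n,\bar y)$ and hence $P\underline{n+1}$. By (A2) and induction, all numerical instances of $G$ and $s$ are provable. The recursion clauses give the arithmetical claims. If $(j,\bar n)\in W_\iota$, these prove a suitable instance of $\delta_j$, and $\sigma_j(\bar n)$ follows. ∎

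## 4 A generic model

Let $A$ be the Lindenbaum algebra of $\Lambda$ on generators $\nu_0,\nu_1,\dots$ and $v_0,v_1,\dots$. Its elements are given by $\Sigma$-formulas in the generators, and its order is decidable. Every map from the generators to $A$ extends to an endomorphism. In particular, if a generator $w$ does not occur in $a$, then

$$w\le a\ \text{ implies }\ a=1,\qquad a\le w\ \text{ implies }\ a=0.\tag{2}$$

For tuples of arguments, write $\bar a\sqsubseteq\bar b$ if $a_j\le b_j$ in positive places and $a_j\ge b_j$ in negative ones. So $(1,0)$ is the greatest pair and $(0,1)$ the least. Identify $a$ with $(a,a)$. By (2), for a pair $b$ the set $\{n:\nu_n\sqsubseteq b\}$ is $\mathbb N$ if $b=(1,0)$, and otherwise is a finite set computable from $b$. The dual statement holds for $\{n:b\sqsubseteq\nu_n\}$.

We interpret the new connectives by a growing finite *table*, whose initial entries are

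$$o=\nu_0,\qquad g0=E0=0,\qquad g1=E1=1.$$

A generator is *fresh* if it occurs in nothing written so far. Formulas are evaluated from the inside out. When an entry $F(\bar a)$ is missing, we compute the bounds $\mathrm{lo}_F(\bar a)$ and $\mathrm{up}_F(\bar a)$ defined below. We then take a fresh $v\in\{v_0,v_1,\dots\}$ and *create* the entry

$$F(\bar a)=l\vee(v\wedge u),\quad\text{where}\quad l=\mathrm{lo}_F(\bar a)\vee\bigvee_{\bar b\sqsubseteq\bar a}F(\bar b),\quad u=\mathrm{up}_F(\bar a)\wedge\bigwedge_{\bar a\sqsubseteq\bar b}F(\bar b).\tag{3}$$

Here $\bar b$ ranges over the arguments already in the table.

**Definition 5 (Bounds).**

1. For $g$ and $E$, the bounds are $0$ and $1$.

2. For $h$, let $i$ range over $\{0,1\}$ and $I$ over subsets of the current domain of $g$. Put
$$\mathrm{lo}_h(z)=\bigvee\Big\{\bigwedge I:\ \kappa_i\bigwedge g[I]\le z\Big\},\qquad\mathrm{up}_h(z)=\bigwedge\Big\{\bigvee I:\ z\le\kappa_i\bigvee g[I]\Big\}.$$

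3. For $S,+,\times,N,U$, let $\bar a$ list the pair arguments, omitting the second argument $b$ of $U$. The *target* $T_{\bar n}$ is $\nu_{n+1}$ for $S$, $\nu_{n+m}$ for $+$, and $\nu_{nm}$ for $\times$. For $N$ it is $1$ if $n\le m$ and $0$ otherwise. For $U$ it is the value of $t_n^*(b)$, where $t_0,t_1,\dots$ effectively lists the one-variable formulas over $\Sigma\cup\{o,h\}$. Put
$$\mathrm{lo}=\bigvee\{T_{\bar n}:\nu_{\bar n}\sqsubseteq\bar a\},\qquad\mathrm{up}=\bigwedge\{T_{\bar n}:\bar a\sqsubseteq\nu_{\bar n}\}.$$
If there are infinitely many such $\bar n$, read the join as $1$ and the meet as $0$.

4. For $H(\bar a,b)$, first evaluate $G^*(\bar a)$. The lower bound is $1$ if $b\le G^*(\bar a)$, and $0$ otherwise. Call the entry *critical* if $b=1$ and $G^*(\bar a)\neq1$. The upper bound is the value of $s^*(\bar a)$ for a critical entry, and $1$ otherwise.

When evaluating the conjunct (e) within $s^*$, we start with $\lambda^*$. If its value is $0$, we give (e) the value $0$ without evaluating its occurrences of $H$.

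**Lemma 2.** *Creating entries keeps the table monotone with respect to $\sqsubseteq$ and keeps every entry between its bounds. Moreover, for entries of $N$,*

$$N(a,b)=1\iff\nu_n\sqsubseteq a\text{ and }\nu_m\sqsubseteq b\text{ for some }n\le m.\tag{4}$$

*Proof.* We argue by induction on the number of entries. A finite monotone table extends to total monotone operations: take the join of the entries below a given argument. Values already computed agree with those in this extension. So computed values of split formulas are monotone in their pair arguments. It follows from Definition 5 that both bounds are monotone wherever they have been computed.

If also $\mathrm{lo}\le\mathrm{up}$, then $l\le u$ in (3), and the new entry lies between $l$ and $u$, as required. For $g,E,H$, the inequality $\mathrm{lo}\le\mathrm{up}$ is immediate. In item 3 it is clear if either index set is empty. Otherwise $\nu_{\bar n}\sqsubseteq\bar a\sqsubseteq\nu_{\bar m}$ forces $\bar n=\bar m$, and both bounds equal $T_{\bar n}$.

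For $h$ we must show that

$$\kappa_i\bigwedge g[I]\le\kappa_j\bigvee g[J]\quad\text{implies}\quad\bigwedge I\le\bigvee J.$$

Suppose the conclusion fails. The set $K=\{a\in\operatorname{dom}g:\bigwedge I\le a\}$ is upward closed, contains $I\cup\{1\}$, and avoids $J\cup\{0\}$. Send the generator used to create $ga$ to $1$ if $a\in K$, and to $0$ otherwise. Send $\nu_0$ to whichever of $0,1$ makes $e_j=1$. By (3) and induction, this endomorphism sends $ga$ to $1$ for $a\in K$ and to $0$ for $a\notin K$. It turns the premise into $1\le0$, a contradiction.

We must also check that a new entry $ga$ leaves the bounds of an existing entry $hz$ unchanged. Suppose $\kappa_i(ga\wedge\bigwedge g[I])\le z$, with $I$ a set of old arguments. Sending the fresh generator to $1$ gives $\kappa_i\bigwedge g[I\cup J]\le z$, where $J$ consists of the old arguments above $a$. Since $a\wedge\bigwedge I\le\bigwedge(I\cup J)$, the lower bound is unchanged. Sending the generator to $0$ deals with the upper bound.

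Finally, send all the $v_j$ to $0$. By (3) and induction, each entry of $N$ goes to its lower bound, which is $0$ or $1$. So the entry is $1$ exactly when its lower bound is $1$. This is (4), since a non-empty index set with a factor $\mathbb N$ always contains some $n\le m$. ∎

By (4), a computed value $G^*(\bar a)$ is $1$ exactly when

$$(\nu_{n_1},\dots,\nu_{n_k},b_1,b_2)\sqsubseteq\bar a\quad\text{for some }\bar n\in\mathbb N^k\text{ and }b_1,b_2\in A.\tag{5}$$

**Lemma 3.** *Every evaluation terminates.*

*Proof.* Creating an entry of $U$ calls only for entries of $h$. Creating a non-critical entry of $H$ calls only for entries of $N$. The only other creations that make calls are those of critical entries $H(\bar a,1)$.

Define the *rank* of such an entry to be the least $n$ with $a_1\sqsubseteq\nu_n$, or $-1$ if there is none. We show that evaluating $s^*(\bar a)$ calls only for critical entries of smaller rank. Write $\tilde a$ for the result of swapping the components of each pair in $\bar a$.

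There are two occurrences of $H$ in $s^*$, both from the biconditional in (e). The last argument of the negative occurrence is $c^*(\bar a)\le G^*(\bar a)\ne1$, so that entry is not critical.

The last argument of the positive occurrence is $c^*(\tilde a)$. Suppose it equals $1$. Then $G^*(\tilde a)=1$, so by (5) each of $a_1,\dots,a_k$ is $\sqsubseteq$-below some $\nu_n$. In particular, the rank $n$ of our entry is non-negative, and $a_3^+\le a_3^-$.

Let $b$ be the first pair argument of the positive occurrence. Then

$$\lambda^*(\bar a)=Ea_3^+\wedge\neg E\big(a_3^-\wedge N(\tilde a_1,\tilde b)\big).$$

If $b\sqsubseteq\nu_m$ for some $m\ge n$, then $N(\tilde a_1,\tilde b)=1$ by (4). Hence $\lambda^*(\bar a)=Ea_3^+\wedge\neg Ea_3^-=0$, and the occurrence is not evaluated. Otherwise its rank is smaller than $n$. ∎

We now perform all stages of the following three kinds in an effective order.

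- **Tuple stages.** For each new connective $F$ and tuple $\bar a$, create $F(\bar a)$ if it is missing.
- **Formula stages.** For each formula $\phi$, assign distinct fresh generators $v_j$ to its variables and evaluate it.
- **Naming stages.** For each $a\in A$, take a fresh $\nu_n$ and enter $E\nu_n=a$. If $a\ne1$, take another fresh $\nu_m$ and enter

$$E\nu_m=1,\qquad E(\nu_m\wedge a)=0.\tag{6}$$

Naming stages preserve monotonicity. Indeed, by (2), the only old argument below a fresh generator is $0$ and the only one above it is $1$, while $\nu_m\not\le\nu_m\wedge a$.

The result is an algebra $\mathfrak A_\iota$ expanding $A$, computable uniformly in $\iota$. The numeral $\underline n$ has value $\nu_n$, and every element is the value of some $E\underline n$.

Call $(j,\bar n)$ *correct* under the following condition, according to the form of $\sigma_j$:

- (a) $t_{n_1}$ is the variable;
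- (b) $t_{n_{m+1}}$ is $F(t_{n_1},\dots,t_{n_m})$;
- (c) $t_{n_1}$ is a substitution instance of a theorem of $\Lambda$;
- (d), (e) the variable-free formula $\sigma_j(\bar n)$ has value $1$ in $\mathfrak A_\iota$.

The correct tuples form an r.e. set, uniformly in $\iota$. By Kleene's recursion theorem, there is an $\iota$ for which this set is $W_\iota$. We fix it and write $\mathfrak A$ and $\mathsf M$. A formula is *valid* if it always takes the value $1$ in $\mathfrak A$.

**Lemma 4 (Soundness).** *Every theorem of $\mathsf M$ is valid.*

*Proof.* The rules preserve validity by monotonicity. The bounds give (A1), with $I=\{x\}$, as well as (A2) and (A3). They also make $S,+,\times,N,U$ take their targets on numerals, and they validate the numerical instances of the boundary formulas.

Consequently, all numerical instances of the basic formulas are valid, and so is $\sigma_j(\bar n)$ for correct $(j,\bar n)$. A numerical instance of $\delta_j$ has value $0$ unless $(j,\bar n)\in W_\iota$. Thus all numerical instances of $s$ are valid.

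Now consider (A4) at $\bar a$. If $G^*(\bar a)\ne1$, it holds by the upper bound for $H$. Otherwise (5) gives $s^*(\bar a)\ge s(\nu_{\bar n},b_1,b_2)=1$. ∎

## 5 Completeness

We prove completeness first for $\Lambda$, then for variable-free (*closed*) formulas, and then in general.

**Lemma 5.** *$\mathsf M$ proves $U(\underline n,(y_1,y_2))\leftrightarrow t_n^*(y_1,y_2)$ for every $n$, and $\Lambda\subseteq\mathsf M$.*

*Proof.* The first claim follows from (a), (b), and Lemma 1 by induction on $t_n$. Let $\phi(p_0,\dots,p_m)\in\Lambda$. By (c), $\mathsf M$ proves $\phi(\pi_0y_1,\dots,\pi_my_1)$. Substitute $[p_0,\dots,p_m]$ for $y_1$ and use (1). ∎

**Lemma 6.** *Closed formulas with the same value are equivalent in $\mathsf M$.*

*Proof.* By (d), Lemma 1, and induction, an $H$-free closed formula is provably equivalent to every $E\underline n$ with the same value. This proves the claim for $H$-free formulas. By soundness and induction, it remains to show that $H(\psi_1,\dots,\psi_d)$ is provably equivalent to an $H$-free closed formula when all $\psi_j$ are closed and $H$-free. Let $b_j$ be the value of $\psi_j$, and $b_0$ that of the whole formula.

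Suppose $(b_1,b_2)=(0,1)$ and $b_d=1$. By (A4) and the conjunct $Px_1$ of $s$, our formula provably implies $N(o,(\bot,\top))$. A boundary formula refutes this, so our formula is equivalent to $\bot$.

Otherwise, by (4), the element $a=b_d\wedge N(\nu_{n_1},(b_2,b_1))$ differs from $1$ for sufficiently large $n_1$. Choose $n_2$ with $E\nu_{n_2}=[b_0,\dots,b_d]$, and choose $n_3$ as in (6) for $a$. The corresponding instance of (e) has value $1$, so it is provable. In this instance $u_j$ is closed, is $H$-free, and has value $b_j$. Hence our formula is provably equivalent to $u_0$. ∎

**Lemma 7 (Generic evaluation).** *If a subformula $\psi$ of $\phi$ receives the value $1$ at the formula stage for $\phi$, then $\psi\in\mathsf M$.*

*Proof.* We define a substitution $\tau$ of formulas for generators.

- The generator assigned to a variable $p$ at this stage goes to $p$.
- A generator used at this stage to create $F(\bar a)$ goes to $F(\tau\bar a)$.
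- Every other generator goes to a closed formula with that value in $\mathfrak A$. In particular, $\nu_n$ goes to $\underline n$.

The second clause is a recursion on the order of creation. Since $\Lambda\subseteq\mathsf M$, the inequality $a\le b$ implies $\tau a\to\tau b\in\mathsf M$.

We claim that $\mathsf M$ proves $F(\tau\bar a)\leftrightarrow\tau b$ for every entry $F(\bar a)=b$ present at the end of the stage. For entries made before the stage, both sides are closed and have value $b$, so Lemma 6 applies.

For the others we use induction on the order of creation. By the induction hypothesis, any completed evaluation $\chi(\bar a)=b$ gives a theorem $\chi(\tau\bar a)\leftrightarrow\tau b$. This includes the shortcut for (e), where the conjunct $\lambda^*$ is provably false. We check that

$$\tau\,\mathrm{lo}_F(\bar a)\to F(\tau\bar a)\quad\text{and}\quad F(\tau\bar a)\to\tau\,\mathrm{up}_F(\bar a)$$

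are provable. For $g$ and $E$ there is nothing to show.

- For $h$, suppose $\kappa_i\bigwedge g[I]\le z$. Monotonicity gives $\kappa_ig(\tau\bigwedge I)\to\tau z$, and then (A1) gives $\tau\bigwedge I\to h\tau z$. The upper bound is dual.
- For $S,+,\times,N,U$, use monotonicity with Lemmas 1 and 5 if the index set is finite. If it is infinite, it is non-empty and one argument is the greatest (respectively, least) pair. Then use monotonicity and a boundary formula.
- For $H$, use (A3) and monotonicity for the lower bound, and (A4) for the upper bound.

By monotonicity and the induction hypothesis, $\mathsf M$ therefore proves $\tau l\to F(\tau\bar a)$ and $F(\tau\bar a)\to\tau u$. So $\tau b=\tau l\vee(F(\tau\bar a)\wedge\tau u)$ is provably equivalent to $F(\tau\bar a)$, which proves the claim. Applied to the evaluation of $\psi$, the claim gives $\psi\leftrightarrow\top\in\mathsf M$. ∎

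**Theorem 1.** *A non-trivial polarised logic $\Lambda$ is decidable if and only if it has a finitely axiomatised, Post-complete, conservative expansion by two monotone unary connectives. If $\Lambda$ is decidable and has DP, the expansion can be chosen to have DP.*

*Proof.* One direction is Proposition 2. For the other, we first verify the required properties for $\mathsf M$.

By Lemmas 4 and 7, $\mathsf M$ is exactly the set of valid formulas. It is conservative because the $\Sigma$-reduct of $\mathfrak A$ is $A$.

Let $\phi\notin\mathsf M$. Since every element has a name, some closed instance $\chi$ of $\phi$ has a value $a\ne1$. By (6) and Lemma 6, $\mathsf M$ proves $E\underline m$ and $\neg E(\underline m\wedge\chi)$ for some $m$. Adding $\phi$ makes $\underline m\wedge\chi$ equivalent to $\underline m$, and so yields $\bot$. Hence $\mathsf M$ is Post complete.

Suppose $\Lambda$ has DP and $\phi\vee\chi\in\mathsf M$. At the stage for $\phi\vee\chi$, the values of the disjuncts have join $1$ in $A$. By DP for $\Lambda$, one of them is $1$. By Lemma 7, that disjunct is in $\mathsf M$.

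It remains to reduce the signature. For each new connective $F\notin\{g,h\}$, including $o$, put

$$F'z=\pi_0z\vee F(z_1,\dots,z_m),$$

where $z_j=\pi_jz$ in positive places and $z_j=h_0\neg\pi_jz$ in negative ones. Then $F'$ is monotone, and $F'1=1$ because $h1=1$. By (A1) and (1),

$$F(x_1,\dots,x_m)=F'[\bot,\hat x_1,\dots,\hat x_m],$$

where $\hat x_j=x_j$ in positive places and $\hat x_j=\neg gx_j$ in negative ones. List these unary operations as $F'_2,\dots,F'_n$, and define the monotone operation

$$fz=[\bot,gz,F'_2z,\dots,F'_nz].$$

We have $f1=\langle0,1\rangle=e_1$ and $e_0=\neg e_1$. Hence $f$ and $h$ define the projections $\pi_j$. They then define $g=\pi_1f$, the pairing, all $F'_j=\pi_jf$, and finally all the new connectives. These definitions respect polarities.

So $\mathsf M$ is definitionally equivalent to the logic $\mathsf M'$ of $(A,f,h)$. The latter is axiomatised by the translations of (A1)–(A4) and of the definition of $f$. It inherits conservativity, Post completeness, and DP. ∎

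We record what the next section needs. Every element of $(A,f,h)$ is the value of a closed formula. Moreover, $e=e_1=\kappa_0g0$ satisfies

$$f1=e,\qquad he=0,\qquad h1=1,\qquad\neg\neg e=e.\tag{7}$$

## 6 Post-complete extensions of $\mathsf{CN4K}$

To return to strong negation, we use the twist construction and the translation of $\mathsf{N4}$ into positive logic (see [10, 18], and [9] for the explosive case). The operations $f$ and $h$ will govern the falsity of $\Box$ and the truth of $\lozenge$.

**Theorem 2.** *Let $\mathsf L$ be a non-trivial extension of $\mathsf{N4}$ by a set $\Gamma$ of ${\sim}$-free axioms. Then $\mathsf L$ is decidable if and only if it is the modality-free fragment of a finitely axiomatised Post-complete extension of $\mathsf{CN4K}$. If $\mathsf L$ is decidable and has DP, this extension can be chosen to have DP and constructive falsity.*

*Proof.* One direction is Proposition 2. Let $\mathsf L$ be decidable, and put $\Lambda=\mathsf{Int}+\Gamma$.

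*Translations.* Associate variables $p^+,p^-$ with each $p$. Writing $e$ for $f\top$, define $\phi^+$ and $\phi^-$ by the following table.

| $\phi$ | $\phi^+$ | $\phi^-$ |
|---|---|---|
| ${\sim}\chi$ | $\chi^-$ | $\chi^+$ |
| $\chi\wedge\psi$ | $\chi^+\wedge\psi^+$ | $\chi^-\vee\psi^-$ |
| $\chi\vee\psi$ | $\chi^+\vee\psi^+$ | $\chi^-\wedge\psi^-$ |
| $\chi\to\psi$ | $\chi^+\to\psi^+$ | $\chi^+\wedge\psi^-$ |
| $\Box\chi$ | $\neg e\to\chi^+$ | $f\chi^-$ |
| $\lozenge\chi$ | $h\chi^+$ | $e\to\chi^-$ |

For the reverse translation, reserve a variable $z$ and put $\mathbf k=\lozenge{\sim}\Box{\sim}(z\to z)$. Obtain $\psi^\bullet$ from $\psi$ by replacing $p^+,p^-,\bot,f,h$ with $p,{\sim}p,\mathbf k,{\sim}\Box{\sim},\lozenge$, respectively. For modality-free $\phi$, $\mathsf{N4}$ proves $\phi^{+\bullet}\leftrightarrow\phi$.

*The logic $\Lambda$.* Given an intuitionistic formula $\psi$, let $\psi'$ result from replacing $\bot$ by the conjunction of its variables and a new variable $q$. This conjunction implies every positive formula in those variables. So a proof of $\psi$ in $\Lambda$, with all other variables replaced by $q$, becomes a proof of $\psi'$ from $\Gamma$ in positive logic.

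It follows that, for modality-free $\phi$,

$$\phi\in\mathsf L\iff\phi^+\in\Lambda.\tag{8}$$

From left to right, use induction on proofs. From right to left, note that $\phi^+$ contains no $\bot$, and apply $\bullet$ to its positive proof.

Also $\psi\in\Lambda$ iff $\psi'\in\mathsf L$; for the converse, use (8) and substitute $\bot$ for $q$. Hence $\Lambda$ is non-trivial and decidable. Making the same replacement in both disjuncts of a disjunction shows that $\Lambda$ has DP if $\mathsf L$ does.

*The extension.* Take $(A,f,h)$ and $\mathsf M'$ from Theorem 1, and put

$$\mathsf K=\{\phi:\phi^+\in\mathsf M'\}.$$

The table defines operations on $A\times A$, and $\mathsf K$ consists of the formulas whose first component is always $1$. The maps $\neg e\to(\cdot)$ and $e\to(\cdot)$ preserve finite meets, and $f,h$ are monotone. So $\mathsf K$ extends $\mathsf{CN4K}$. By (8), its modality-free fragment is $\mathsf L$. It inherits DP, and therefore constructive falsity, from $\mathsf M'$.

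*Finite axiomatisation.* By (7), the first component of $\mathbf k$ is always $0$. Thus the first component of $\psi^\bullet$ is the value of $\psi$. Write the finitely many axioms $\alpha$ of $\mathsf M'$ in variables $p^+$ with $p\ne z$. Add to $\mathcal H\mathsf{CN4K}$ the formulas $\alpha^\bullet$ and

$$\mathbf k\to p,\qquad\Box p\leftrightarrow(\neg e\to p^+)^\bullet,\qquad{\sim}\lozenge p\leftrightarrow(e\to p^-)^\bullet.$$

All of them belong to $\mathsf K$. By simultaneous induction, using the modal rules, this calculus proves $\phi^{+\bullet}\leftrightarrow\phi$ and $\phi^{-\bullet}\leftrightarrow{\sim}\phi$.

Moreover, $\bullet$ sends instances of the axioms of $\mathsf M'$, including the intuitionistic ones, to theorems of the calculus. It sends modus ponens and the monotonicity rules to derivable rules. So if $\phi\in\mathsf K$, the calculus proves $\phi^{+\bullet}$, and hence $\phi$.

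*Post completeness.* We first show that every pair is the constant value of a formula. By (7), the following values do not depend on $z$:

$$\mathbf 0={\sim}(\mathbf k\to\mathbf k)=(0,1),\qquad\mathbf e=\Box\mathbf 0=(e,e),\qquad\mathbf d=\mathbf e\to\mathbf 0=(\neg e,e),$$
$$\mathbf b=\lozenge(\mathbf e\to\mathbf e)=(1,1),\qquad\mathbf n=(\mathbf e\wedge\mathbf d)\vee\lozenge{\sim}\mathbf d=(0,e)\vee(0,\neg e)=(0,0).$$

If closed formulas $\alpha,\beta$ have values $a,b\in A$, then $((\alpha^\bullet\wedge\mathbf b)\vee\mathbf n)\wedge{\sim}(\beta^\bullet\wedge\mathbf b)$ has constant value $(a,b)$.

Now let $\phi\notin\mathsf K$. Substituting such formulas for its variables gives an instance $\phi_0$ whose first component is a constant $a\ne1$. Choose a closed $\chi$ with value $a$, so that $\phi_0\leftrightarrow\chi^\bullet\in\mathsf K$. Since $\mathsf M'$ is Post complete and $\chi$ is closed, $\bot$ follows from $\mathsf M'\cup\{\chi\}$ by modus ponens and monotonicity. Applying $\bullet$, we derive $\mathbf k$ from $\mathsf K$ and $\phi$. The axiom $\mathbf k\to p$ then gives every formula. ∎

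**Corollary 1.** *There is a finitely axiomatised, decidable, Post-complete extension of $\mathsf{CN4K}$ that is conservative over $\mathsf{N4}$ and has DP and constructive falsity. It contains none of*

$$(p\wedge{\sim}p)\to q,\qquad(p\wedge{\sim}p)\to(q\wedge{\sim}q),\qquad\heartsuit(p\wedge{\sim}p)\to\heartsuit(q\wedge{\sim}q)\quad(\heartsuit\in\{\Box,\lozenge\}).$$

*Proof.* $\mathsf{N4}$ is decidable and has DP [10], so Theorem 2 and Proposition 2 apply. The valuation $p=(1,1)$, $q=(0,0)$ refutes the displayed formulas, since (7) gives $e\ne1$, $h0=0$, and $h1=1$. ∎

The restriction on $\Gamma$ in Theorem 2 cannot simply be removed. Write $\neg\phi$ for $\phi\to{\sim}(z\to z)$. Suppose $\mathsf L$ contains $(p\wedge{\sim}p)\to q$ and $\neg\neg(p\vee{\sim}p)$, but not $p\vee\neg p$. A decidable example is the logic of the pairs over the three-element chain that have exactly one component $0$.

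Let $\mathsf K\supseteq\mathsf{CN4K}$ be conservative over $\mathsf L$. It proves $\neg\heartsuit\phi\leftrightarrow\neg\neg{\sim}\heartsuit{\sim}\neg\phi$ for each $\heartsuit\in\{\Box,\lozenge,{\sim}\Box{\sim},{\sim}\lozenge{\sim}\}$. Hence $\{\phi:\neg\neg\phi\in\mathsf K\}$ is closed under the modal rules. It is a non-trivial extension of $\mathsf K$ containing $p\vee\neg p$, so $\mathsf K$ is not Post complete.

## 7 Conclusion and perspectives

Among non-trivial polarised logics, the decidable ones are exactly the fragments of finitely axiomatised Post-complete logics, and the disjunction property survives the passage. Over $\mathsf{CN4K}$, a finite calculus can be constructive, paraconsistent, and Post complete at once.

Three questions remain. The first is whether Corollary 1 holds over the four stronger systems of [8]. Their interaction axioms tie together operations that our construction keeps independent. The second is to determine which extensions of $\mathsf{N4}$ with axioms involving ${\sim}$ satisfy the conclusion of Theorem 2. The third is the question of Chagrov and Zakharyaschev. Our method relies on having infinitely many inequivalent closed formulas, whereas the language of $\mathsf{Int}$ has only two.

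## References

1. Almeida, R.N., Knudstorp, S.B.: Medvedev logic is undecidable. arXiv:2609.13359 (2026)
2. Almukdad, A., Nelson, D.: Constructible falsity and inexact predicates. J. Symb. Log. 49 (1984)
3. Bergstra, J.A., Heering, J.: Which data types have ω-complete initial algebra specifications? Theor. Comput. Sci. 124 (1994)
4. Bergstra, J.A., Tucker, J.V.: The completeness of the algebraic specification methods for computable data types. Inf. Control 54 (1982)
5. Boone, W.W., Higman, G.: An algebraic characterization of groups with soluble word problem. J. Aust. Math. Soc. 18 (1974)
6. Chagrov, A.V.: Continuality of the set of maximal superintuitionistic logics with the disjunction property. Math. Notes 51 (1992)
7. Chagrov, A., Zakharyaschev, M.: Modal Logic. Oxford University Press (1997)
8. Gao, H., Kozhemiachenko, D., Olivetti, N.: Paraconsistent constructive modal logic. arXiv preprint (August 2025)
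9. Gurevich, Y.: Intuitionistic logic with strong negation. Studia Logica 36 (1977)
10. Kamide, N., Wansing, H.: Proof theory of Nelson's paraconsistent logic: a uniform perspective. Theor. Comput. Sci. 415 (2012)
11. Kleene, S.C.: Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. Mem. Amer. Math. Soc. 10 (1952)
12. Kirk, R.E.: A result on propositional logics having the disjunction property. Notre Dame J. Formal Log. 23 (1982)
13. Kreisel, G., Putnam, H.: Eine Unableitbarkeitsbeweismethode für den intuitionistischen Aussagenkalkül. Arch. Math. Logik Grundlagenforsch. 3 (1957)
14. Kuznetsov, A.V.: Algorithms as operations in algebraic systems (in Russian). Uspekhi Mat. Nauk 13 (1958)
15. Łukasiewicz, J.: On the intuitionistic theory of deduction. Indag. Math. 14 (1952)
16. Maksimova, L.L., Skvortsov, D.P., Shehtman, V.B.: Impossibility of finite axiomatization of Medvedev's logic of finite problems (in Russian). Dokl. Akad. Nauk SSSR 245 (1979)
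17. Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)
18. Odintsov, S.P.: Constructive Negations and Paraconsistency. Springer (2008)
19. OpenAI: Simple $F_\infty$ overgroups of groups with decidable word problem. Preprint, github.com/openai/math (2026)
20. Pawlowski, P.: Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed? arXiv:2609.11576 (2026)
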